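# Unseen mass and the uniform error of numerical integration using Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov chain with invariant probability $\pi$ and a positive integrable weight $w\ge\pi(w)/2$. Let $m_n$ be the supremum of the integrals of $w$ over sets which the stationary chain avoids for $n$ steps with probability at least $1/4$. For the stationary chain we show that the mean error of the sample mean, uniformly on $|f|\le w$, has the order $(N^{-1}\sum_{n<N}m_n^2)^{1/2}$, apart from one explicit and unavoidable term in the lower bound. The root mean square error is $O(N^{-1/2})$ if and only if $\sum m_n^2<\infty$. For an arbitrary initial distribution, adding a first passage term gives a necessary and sufficient condition for this rate. The constants are absolute, and no reversibility, irreducibility or mixing is assumed. As a consequence, on these classes the sample mean attains every mean error rate $N^{-\rho}$, $\rho<1/2$, which any method based on the same stationary trajectory attains.

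*2020 Mathematics Subject Classification.* 60J05; Secondary: 65C05.

*Key words and phrases.* Numerical integration, Markov chains, hitting times, optimal algorithms.

## 1. Introduction

Suppose that the integral $\pi(f)=\int_X f\,d\pi$ is to be computed from one run $X_0,X_1,\dots$ of a Markov chain, whose kernel $K$ leaves $\pi$ invariant and whose initial distribution is $\nu$. The usual estimate and its errors are
$$
\vartheta_N(f):=\frac1N\sum_{j=0}^{N-1}f(X_j),\qquad
e_q(f,\vartheta_N,\nu,K):=\big(\mathbb E_\nu|\vartheta_N(f)-\pi(f)|^q\big)^{1/q},\quad q=1,2 .
$$
The supremum over a class $F$ of integrands is the uniform error $e_q(F,\vartheta_N,\nu,K)$.

Mathé [13] asked on which classes the uniform error decays like $N^{-1/2}$, and how this depends on $K$ and $\nu$. He gave sufficient conditions for $V$-uniformly ergodic chains, and obtained slower rates on weighted $L^p$-spaces, $p<2$, by interpolation. Later upper bounds assume a drift condition [11], a spectral gap [19, 20], or the invertibility of $I-P$ on centered square integrable functions [9], where $P$ is the transition operator.

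Two-sided bounds for a given chain are known for the unit ball of $L^2(\pi)$ with $\nu=\pi$ and $q=2$. They are due to Chatterjee [5], see [22] for general state spaces. Hermon [8] expressed relaxation times of finite chains through hitting times of large sets, as had been done for mixing times in [16, 17]. For irreducible chains there are also qualitative criteria for the central limit theorem [7, 6, 3]. These results do not give the size of the error for other classes, other initial distributions, or integrands of infinite variance.

We answer Mathé's question for every kernel and every initial distribution, on classes defined by the size of the integrand (Definition 1). The starting point is an obvious obstruction: no method can integrate $f$ over a set which the chain does not visit. We show that for the stationary chain this obstruction determines the error (Theorem 1). A non-stationary start adds the contribution of a single first passage (Theorem 2). Among the consequences, all for a stationary start, are a comparison of kernels which does not need finite variances, the rate optimality of the sample mean below $N^{-1/2}$, and the converse of the theorem in [9].

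Several ideas in the proofs are classical. The dyadic truncation behind Lemma 1 is that of Maz'ya [14], see also [2]. For reversible chains and $q=2$, part (ii) of Theorem 1 is a probabilistic counterpart of his measure–capacity criteria. Martingales built from the resolvent are used as in [10]. Lower bounds from unobserved bumps and random signs go back to Bakhvalov [1].

## 2. Notation and basic estimates

Throughout, $K$ is a Markov kernel on a measurable space $(X,\mathcal F)$, and $\pi$ is an invariant probability. We write $Pf(x):=\int f(y)K(x,dy)$ and drop $K$ from the notation for the error when it is fixed. All sets and functions are measurable. Since $\nu$ may be singular, integrands are functions rather than equivalence classes. We let
$$
\bar f:=f-\pi(f),\qquad S_n(f):=\sum_{j<n}f(X_j),\qquad T_A:=\min\{j\ge0:\ X_j\in A\}.
$$
The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

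**Definition 1.** A *weight* is a $\pi$-integrable function $w:X\to(0,\infty)$ with $w\ge\pi(w)/2$. We put $F_w:=\{f:\ |f|\le w\}$. A bounded subset $F$ of $L^1(\pi)$ is *$\kappa$-solid* if each $f\in F$ lies in some $F_w$ with $F_w\subset\kappa F$.

For a $\kappa$-solid class the supremum of the errors on the sets $F_w\subset\kappa F$ lies between the error on $F$ and $\kappa$ times that error. It is therefore enough to study $F_w$.

**Remark 1.** Let $F$ be the unit ball of a normed function space which contains the constants, embeds continuously into $L^1(\pi)$, and in which $|g|\le|f|$ implies $\|g\|\le\|f\|$. With $a:=\sup_F\pi(|f|)$, the weights $w=|f|+a$ show that $F$ is $(1+a\|1\|)$-solid. Thus the unit ball $B_p$ of $L^p(\pi)$ is $2$-solid. The spaces $L^\infty(V)$ and $L^p(X,V,\pi)$ of [13] are covered as well.

By homogeneity we may assume $\pi(w)=1$ in proofs. Then $h-\frac12\in F_w$ whenever $0\le h\le1$, so the error for such $h$ is bounded by the error on $F_w$. In particular,
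$$
\pi(A)\,\mathbb P_\nu(T_A\ge n)\le e_1(F_w,\vartheta_n,\nu)\qquad\text{if }\pi(w)=1. \tag{1}
$$

For $v\in L^2(\pi)$ let $\mathcal D(v):=\pi\big(v\,(I-P)v\big)=\frac12\mathbb E_\pi(v(X_1)-v(X_0))^2$. The martingale $M_n:=\sum_{j=1}^n\big(v(X_j)-Pv(X_{j-1})\big)$ satisfies, by Doob's inequality,
$$
S_n((I-P)v)=v(X_0)-v(X_n)+M_n,\qquad \mathbb E_\pi\max_{n\le N}M_n^2\le 8N\mathcal D(v). \tag{2}
$$
We shall also use Burkholder's weak type inequality [4, Thm. 3.1]: for every martingale $(M_i)$ and $y>0$,
$$
y\;\mathbb P\Big(\sum_i(M_{i+1}-M_i)^2\ge y^2\Big)\le3\sup_i\mathbb E|M_i| . \tag{3}
$$

## 3. The unseen mass

**Definition 2.** A set $B$ is *$n$-avoidable* if $\mathbb P_\pi(T_B\ge n)\ge1/4$. The *unseen mass* of a weight $w$ after $n\ge0$ steps is
$$
m_n(w):=\sup\{\pi(w1_B):\ B\text{ is $n$-avoidable}\}.
$$
For $1\le N\le\infty$ we let $\Sigma_N(w):=\sum_{0\le n<N}m_n(w)^2$.

Subsets of $n$-avoidable sets are $n$-avoidable. The sequence $m_n(w)$ is nonincreasing, and $m_0(w)=\pi(w)$. Hence
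$$
\Sigma_N(w)\asymp\pi(w)^2+\sum_{1\le 2^k\le N}2^km_{2^k}(w)^2 . \tag{4}
$$

**Remark 2.** For independent sampling from an atomless $\pi$, the number $m_n(w)$ is the integral of the decreasing rearrangement of $w$ over $(0,1-4^{-1/n})$. Hardy's inequality then gives $\Sigma_\infty(w)\asymp\pi(w^2)$. For a general chain $\Sigma_\infty(w)$ will take over the role of the second moment.

The upper bound rests on the following elementary lemma.

**Lemma 1.** Let $(m_n)_{n\ge0}$ be nonnegative and nonincreasing, $\Sigma_M:=\sum_{n<M}m_n^2$, and $\gamma\ge1$. Let $a:(0,\infty)\to[0,\infty)$ be bounded and nonincreasing, and suppose that
$$
a(2y)\le m_n\qquad\text{whenever}\qquad\gamma\,n\,a(y)\le y. \tag{5}
$$
Then for all $L>0$ and $M\in\mathbb N$,
$$
\int_0^La(y)\,dy\le8\gamma\Sigma_M+4L\sqrt{\Sigma_M/M}.
$$

**Proof.** For $k\le0$ put $y_k:=2^kL$, $a_k:=a(y_k)$ and $t_k:=y_k/(\gamma a_k)\in(0,\infty]$. The integral is at most $J:=\sum_{k\le0}y_ka_k<\infty$. By (5), $a_{k+1}\le m_{\lfloor s\rfloor}$ for $k\le-1$ and all finite $s\in[0,t_k]$.

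If $t_k>M$, then $a_{k+1}\le m_M\le\sqrt{\Sigma_M/M}$. If $t_k\le M$, then
$$
y_{k+1}a_{k+1}\le\tfrac12y_ka_k+\frac{2y_ka_{k+1}^2}{a_k}
=\tfrac12y_ka_k+2\gamma t_ka_{k+1}^2
\le\tfrac12y_ka_k+4\gamma\int_{t_k/2}^{t_k}m_{\lfloor s\rfloor}^2\,ds .
$$
Since $t_{k-1}\le t_k/2$, the ranges of integration do not overlap. Summing over $k\le-1$ gives $J\le J/2+4\gamma\Sigma_M+2L\sqrt{\Sigma_M/M}$. $\square$

**Proposition 1.** For every weight $w$, every $f\in F_w$ and every $N\in\mathbb N$,
$$
\mathbb E_\pi\max_{n\le N}|S_n(\bar f)|\le C\sqrt{N\Sigma_N(w)},\qquad
\mathbb E_\pi\max_{n\le N}S_n(\bar f)^2\le CN\Sigma_\infty(w).
$$

**Proof.** By truncation and Fatou's lemma we may assume that $f$ is bounded.

*Step 1: the resolvent.* Let $R:=(N^{-1}I+I-P)^{-1}=\sum_{j\ge0}\big(\frac N{N+1}\big)^{j+1}P^j$. Then $R/N$ is a Markov operator which preserves $\pi$. So a $\pi$-median $\alpha$ of $Rf/N$ satisfies $|\alpha|\le2\pi(|f|)\le4w$. Put $g:=f-\alpha$ and $u:=Rg$. The function $u$ is bounded, $0$ is a median of $u$, and
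$$
u/N+(I-P)u=g,\qquad|g|\le5w .
$$
The pair $(-u,-g)$ has the same properties. Convexity of $s\mapsto(s-y)^+$ gives
$$
(I-P)(u-y)^+\le1_{\{u>y\}}(I-P)u\le(5w-u/N)\,1_{\{u>y\}},\qquad y>0. \tag{6}
$$
Next let $\phi$ be nondecreasing and $1$-Lipschitz with $\phi(0)=0$, and let $\Phi'=\phi$. Since $0\le\phi'\le1$,
$$
\Phi(t)-\Phi(s)-\phi(s)(t-s)\ge\int_s^t(\phi(r)-\phi(s))\phi'(r)\,dr=\tfrac12(\phi(t)-\phi(s))^2 .
$$
Insert $s=u(X_0)$, $t=u(X_1)$ and take stationary expectations. This yields $\mathcal D(\phi(u))\le\pi\big(\phi(u)(I-P)u\big)$, hence
$$
\mathcal D(\phi(u))+N^{-1}\pi(u\,\phi(u))\le5\,\pi(w|\phi(u)|). \tag{7}
$$

*Step 2: level sets of $u$ are avoidable.* Let $a(y):=\pi(w1_{\{u>y\}})$. By (6),
$$
Z_j:=(u(X_j)-y)^++5S_j(w1_{\{u>y\}})
$$
is a nonnegative submartingale under $\mathbb P_\pi$. By stationarity $\mathbb E_\pi(Z_n-Z_0)=5na(y)$. The event $\Gamma:=\{u(X_0)\le0\}$ has probability at least $1/2$, and $Z_0=0$ on it. Since $\mathbb E_\pi(Z_n-Z_0)1_{\Gamma^c}\ge0$, we have $\mathbb E_\pi Z_n1_\Gamma\le5na(y)$. Doob's inequality for $Z_j1_\Gamma$ gives
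$$
\mathbb P_\pi\big(\Gamma,\ T_{\{u>2y\}}<n\big)\le5na(y)/y. \tag{8}
$$
So $\{u>2y\}$ is $n$-avoidable whenever $20na(y)\le y$. This proves (5) with $m_n=m_n(w)$ and $\gamma=20$. Lemma 1, applied for $u$ and for $-u$, shows that for all $L$ and $M$
$$
\pi\big(w\min(|u|,L)\big)\le16\gamma\Sigma_M+8L\sqrt{\Sigma_M/M}. \tag{9}
$$

*Step 3: the first moment.* Take $M=N$ and $L:=\sqrt{\gamma N\Sigma_N}$. The right side of (9) is then at most $24L^2/N$. In particular $\pi(w1_{\{|u|>L\}})\le24L/N$. Write $u=v+z_+-z_-$, where $z_\pm:=(\pm u-L)^+$. Then $|v|\le L$, and (7) gives $\mathcal D(v)\le120L^2/N$.

The functions $(I-P)z_\pm$ have mean zero. By (6) they are bounded above by $(5w-|u|/N)1_{\{\pm u>L\}}$. Therefore
$$
\pi(|(I-P)z_+|)+\pi(|(I-P)z_-|)\le240L/N,\qquad\pi(|u|1_{\{|u|>L\}})\le120L .
$$
Thus $h:=u/N+(I-P)(z_+-z_-)$ satisfies $\pi(|h|)\le CL/N$. Since $\bar f=\bar g=(I-P)v+\bar h$, formula (2) yields $\mathbb E_\pi\max_{n\le N}|S_n(\bar f)|\le CL$.

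*Step 4: the second moment.* Suppose $\Sigma_\infty<\infty$. Letting $M\to\infty$ and then $L\to\infty$ in (9) gives $\pi(w|u|)\le C\Sigma_\infty$. By (7), also $\mathcal D(u)+\pi(u^2)/N\le C\Sigma_\infty$. Doob's inequality for $Z_j$ shows
$$
y\,\mathbb P_\pi\Big(\max_{j\le N}u(X_j)>2y\Big)\le\pi((u-y)^+)+5Na(y).
$$
Integrating over $y$, for $u$ and for $-u$, we obtain
$$
\mathbb E_\pi\max_{j\le N}u(X_j)^2\le4\pi(u^2)+40N\pi(w|u|)\le CN\Sigma_\infty .
$$
It remains to apply (2) to $\bar f=(I-P)u+\bar u/N$. $\square$

We turn to lower bounds. Testing with $w1_B$ gives $e_1(F_w,\vartheta_N,\pi)\ge m_N(w)/4$ at once. The task is to show that the mass unseen at each earlier time scale still contributes at time $N$, and that these contributions add up. We first separate the scales.

**Lemma 2.** For any finite set of integers $k\ge0$ there are disjoint sets $A_k$, with $A_k$ being $2^k$-avoidable, such that
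$$
\sum_k2^km_{2^k}(w)^2\le C\sum_k2^k\pi(w1_{A_k})^2 .
$$

**Proof.** Choose $2^k$-avoidable sets $A_k'$ with $\pi(w1_{A_k'})\ge m_{2^k}(w)/2$, and let $A_k:=A'_k\setminus\bigcup_{j>k}A_j'$. Then $A_k'\subset\bigcup_{j\ge k}A_j$, so
$$
2^{k/2}m_{2^k}(w)\le2\sum_{j\ge k}2^{-(j-k)/2}\,2^{j/2}\pi(w1_{A_j}).
$$
Young's convolution inequality completes the proof. $\square$

Short time scales have to be treated separately. Let
$$
\tau:=\min\big\{n\ge1:\ \mathbb P_\pi(T_A\ge n)\le\tfrac1{32}\ \text{ for all $A$ with }\pi(A)\ge\tfrac12\big\},
$$
with $\tau=\infty$ if there is no such $n$.

**Proposition 2.** Suppose that $|\nu(h)-\pi(h)|\le1/32$ for all $0\le h\le1$. Then for every weight $w$ and every $N\in\mathbb N$,
$$
\Sigma_N(w)\le C\big(Ne_1(F_w,\vartheta_N,\nu)^2+\pi(w)^2\min(N,\tau)\big).
$$

**Proof.** *Step 1: one scale.* Let $n=2p$ be even with $4\tau\le n\le N$, and let $B$ be $n$-avoidable. Put $h:=w1_B$ and $\delta:=\pi(h)$. We claim
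$$
\mathbb E_\nu|S_N(\bar h)|\ge c\,\delta\sqrt{Nn}. \tag{10}
$$
We may assume that $\delta>0$ and that the left side is at most $\delta N/64$. Let $U_k:=\sum_{0\le i<k}P^ih$, so that $U_k=0$ for $k\le0$. Since $h\ge0$, the functions $U_k$ increase with $k$. Consider the martingale
$$
M_j:=\mathbb E_\nu\big(S_N(\bar h)\mid X_0,\dots,X_j\big)=S_{j\wedge N}(h)+U_{N-j}(X_j)-\delta N,\qquad j\ge0 .
$$

Let $J:=\lceil N/p\rceil\le3N/n$. Put $\ell_0:=\delta N/2$, and for $1\le i\le J$ let $\ell_i$ be a $\pi$-median of $U_{N-ip}$. Then $\ell_J=0$. The numbers $d_i:=(\ell_i-\ell_{i+1})^+$, $0\le i<J$, therefore have sum at least $\delta N/2$. By the Cauchy–Schwarz inequality $\sum d_i^2\ge\delta^2Nn/12$. Keeping either the even or the odd indices, we obtain an index set $\mathcal I$ with
$$
D:=\sum_{i\in\mathcal I}d_i^2\ge\delta^2Nn/24 .
$$

We define stopping times as follows. Let $s_0:=0$. For $i\ge1$ let $s_i$ be the first $j\in(ip-\tau,ip]$ with $U_{N-ip}(X_j)\ge\ell_i$. For $i\ge0$ let $t_i$ be the first $j\in[(i+1)p,(i+1)p+\tau)$ with $U_{N-(i+1)p}(X_j)\le\ell_{i+1}$. If there is no such $j$, take the last integer of the interval. Since $p\ge2\tau$, we have $s_i\le t_i\le s_{i+2}$.

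Let $G_i$ be the event that
$$
U_{N-ip}(X_{s_i})\ge\ell_i,\qquad U_{N-(i+1)p}(X_{t_i})\le\ell_{i+1},
$$
and that $X_j\notin B$ for all $j\ge0$ in $(ip-\tau,(i+1)p+\tau)$. The last requirement concerns at most $n$ consecutive times. For $i\ge1$ the definition of $\tau$ thus gives $\mathbb P_\pi(G_i)\ge\frac14-\frac2{32}$. Passing from $\pi$ to $\nu$ costs at most $\frac1{32}$. For $i=0$ we treat the last two requirements in the same way, and for the first one we use
$$
\nu(U_N<\delta N/2)\le\frac{2\,\mathbb E_\nu|M_0|}{\delta N}\le\frac1{32}.
$$
In all cases $\mathbb P_\nu(G_i)\ge1/8$.

On $G_i$ the sum $S_{j\wedge N}(h)$ does not change between $s_i$ and $t_i$. The monotonicity of $U_k$ then gives
$$
M_{s_i}-M_{t_i}=U_{N-s_i}(X_{s_i})-U_{N-t_i}(X_{t_i})\ge\ell_i-\ell_{i+1}.
$$
Hence $\sum_{i\in\mathcal I}(M_{t_i}-M_{s_i})^2\ge Y:=\sum_{i\in\mathcal I}d_i^21_{G_i}$. From $Y\le D$ and $\mathbb E_\nu Y\ge D/8$ we get $\mathbb P_\nu(Y\ge D/16)\ge1/16$. Apply (3) to $M$, sampled at the bounded stopping times $s_i,t_i$, $i\in\mathcal I$. This gives $3\,\mathbb E_\nu|S_N(\bar h)|\ge\sqrt D/64$, which proves (10).

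*Step 2: all scales.* Take the sets $A_k$ of Lemma 2 for the range $4\tau\le2^k\le N$, and put $h_k:=w1_{A_k}$. Every sum $\sum\pm h_k$ belongs to $F_w$. Averaging over the signs, the inequalities of Khintchine and Minkowski together with (10) give
$$
Ne_1(F_w,\vartheta_N,\nu)\ge c\,\mathbb E_\nu\Big(\sum_kS_N(\bar h_k)^2\Big)^{1/2}
\ge c\Big(\sum_k\big(\mathbb E_\nu|S_N(\bar h_k)|\big)^2\Big)^{1/2}
\ge c\Big(N\sum_k2^k\pi(h_k)^2\Big)^{1/2}.
$$
By Lemma 2 this bounds $\sum_{8\tau\le n<N}m_n(w)^2$ by $CNe_1(F_w,\vartheta_N,\nu)^2$. The other terms of $\Sigma_N(w)$ contribute at most $8\pi(w)^2\min(N,\tau)$. $\square$

## 4. The uniform error for arbitrary Markov chains

We begin with the stationary chain.

**Theorem 1.** Let $K$ be any Markov kernel with invariant probability $\pi$, and let $w$ be a weight.

(i) For every $N\in\mathbb N$,
$$
e_1(F_w,\vartheta_N,\pi)^2+\pi(w)^2\,\frac{\min(N,\tau)}N\ \asymp\ \frac1N\sum_{n=0}^{N-1}m_n(w)^2 .
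$$

(ii) For $q=1$ and for $q=2$,
$$
\pi(w)^2+\sup_NN\,e_q(F_w,\vartheta_N,\pi)^2\ \asymp\ \sum_{n=0}^\infty m_n(w)^2 .
$$

**Proof.** Let $\pi(w)=1$. If $1\le n<\tau$, then (1) gives $e_1(F_w,\vartheta_n,\pi)\ge1/64$. With Proposition 1 it follows that
$$
\min(N,\tau)\le1+64^2\max_{n\le N}n\,e_1(F_w,\vartheta_n,\pi)^2\le C\Sigma_N(w). \tag{11}
$$
Now (i) follows from (11) and Propositions 1 and 2. In (ii), Proposition 1 bounds the left side by the right side. The converse follows from Proposition 2, the first inequality in (11), and $e_1\le e_2$. $\square$

**Remark 3.** The term with $\tau$ cannot be omitted. For the deterministic rotation of $\ell$ points and $w=1$, the error vanishes whenever $\ell$ divides $N$, while $\Sigma_N(1)\asymp\ell$ for these $N$. For a fixed chain the term has little effect. If $\tau<\infty$, it is $O(1/N)$. If $\tau=\infty$, the error is at least $\pi(w)/64$ for all $N$.

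The influence of the initial distribution is measured by
$$
\beta_q(n):=\sup_{\pi(A)\ge1/2}\Big(\mathbb E_\nu\Big(\sum_{j<T_A\wedge n}w(X_j)\Big)^q\Big)^{1/q}.
$$

**Theorem 2.** Let $K$ be any Markov kernel with invariant probability $\pi$, let $w$ be a weight, and let $\nu$ be any initial distribution. Then for every $N\in\mathbb N$,
$$
\pi(w)^2+\max_{n\le N}n\,e_1(F_w,\vartheta_n,\nu)^2\ \asymp\ \Sigma_N(w)+\max_{n\le N}\frac{\beta_1(n)^2}n .
$$
Moreover,
$$
\pi(w)^2+\sup_nn\,e_2(F_w,\vartheta_n,\nu)^2\ \asymp\ \Sigma_\infty(w)+\sup_n\frac{\beta_2(n)^2}n .
$$

Thus, for a $\kappa$-solid class $F$, the sequence $\sqrt N\,e_2(F,\vartheta_N,\nu,K)$ is bounded if and only if the last right side is bounded over the weights with $F_w\subset\kappa F$. This answers the question of [13] for such classes.

**Proof.** Let $\pi(w)=1$, and let $\|\cdot\|_q$ be the norm of $L^q(\mathbb P_\nu)$.

*Step 1: the upper bounds.* Let $f\in F_w$ and $S^*:=\max_{k\le n}|S_k(\bar f)|$. The set $A:=\{x:\ \mathbb E_x(S^*)^q\le2\,\mathbb E_\pi(S^*)^q\}$ has $\pi(A)\ge1/2$. Split the sum at $T_A\wedge n$. Since $|\bar f|\le3w$, the strong Markov property gives
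$$
\|S_n(\bar f)\|_q\le3\beta_q(n)+2\big(\mathbb E_\pi(S^*)^q\big)^{1/q}.
$$
By Proposition 1, both left sides in the theorem are bounded by multiples of the right sides.

*Step 2: the error controls the unseen mass.* Put $H:=1+\max_{n\le N}n\,e_1(F_w,\vartheta_n,\nu)^2$, which we may assume finite. We show that
$$
\Sigma_N(w)\le CH. \tag{12}
$$
Let $N':=\lfloor N/2\rfloor$ and $n_1:=\lceil224^2H\rceil$. If $N'<n_1$, then (12) follows from $\Sigma_N(w)\le N$. So let $n_1\le N'$.

For $n\le N'$ put $\nu_n:=n^{-1}\sum_{j<n}\nu P^j$. Then $|\nu_n(h)-\pi(h)|\le\sqrt{H/n}$ for $0\le h\le1$. The law of $S_n$ under $\nu P^j$ is that of $S_{j+n}-S_j$ under $\nu$, so $e_1(F_w,\vartheta_n,\nu_n)\le3\sqrt{H/n}$. These two facts and (1) give $\mathbb P_\pi(T_A\ge n)\le7\sqrt{H/n}$ whenever $\pi(A)\ge1/2$. Hence $\tau\le n_1$. Proposition 2 applies to $\nu_{N'}$ and yields $\Sigma_{N'}(w)\le CH$. Since $\Sigma_N(w)\le3\Sigma_{N'}(w)$, we obtain (12).

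*Step 3: the error controls the first passage.* In view of (12) it remains to prove, for each $N$ and $q=1,2$, that
$$
\beta_q(N)\le Cb,\qquad\text{where }\ b:=Ne_q(F_w,\vartheta_N,\nu)+\sqrt{N\Sigma_N(w)}\ge1. \tag{13}
$$
We may assume $b<\infty$. Let $C_0$ be the constant in the first inequality of Proposition 1, and put
$$
\Lambda:=\sup_A\ \pi(A)\,\|T_A\wedge N\|_q\le N .
$$

Let $h$ be either $w$ or an indicator function, and let $\pi(A)>0$. By Proposition 1 the set
$$
A':=\Big\{x\in A:\ \mathbb E_x\max_{n\le N}|S_n(\bar h)|\le2C_0b/\pi(A)\Big\}
$$
has measure at least $\pi(A)/2$. Put $T:=T_{A'}\wedge N$. The conditional expectation of $S_N(\bar h)$, given the chain up to time $T$, has norm at most $b$. It differs from $S_T(\bar h)$ by at most $2C_0b/\pi(A)$. Since $S_{T_A\wedge N}(h)\le S_T(\bar h)+\pi(h)T$, we get
$$
\pi(A)\,\|S_{T_A\wedge N}(h)\|_q\le Cb+2\pi(h)\Lambda. \tag{14}
$$

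We use this first to bound $\Lambda$. Given $A$, let $n:=\lceil8C_0b/\pi(A)\rceil$, so that $n\pi(A)\le Cb$. If $n>N$, then $\pi(A)\|T_A\wedge N\|_q\le Cb$. If $n\le N$, then (1) and Proposition 1 give $\mathbb P_\pi(T_A\ge n)\le1/8$. Consequently
$$
B:=\{x:\ \mathbb P_x(T_A\ge n)>1/2\}
$$
has measure at most $1/4$. Let $Y$ be the number of times $j<T_A$ with $X_j\notin B$. At each such time the chain enters $A$ in fewer than $n$ steps with conditional probability at least $1/2$. Thus $\mathbb P_\nu(Y>kn)\le2^{-k}$, and $\|Y\|_q\le3n$. Since $T_A\wedge N\le Y+S_{T_A\wedge N}(1_B)$, inequality (14) gives
$$
\pi(A)\,\|T_A\wedge N\|_q\le Cb+\Lambda/2 .
$$
Taking the supremum over $A$ shows $\Lambda\le Cb$. Now (14) with $h=w$ proves (13). $\square$

The theorem of Peskun and Tierney [18, 21] compares asymptotic variances by means of Dirichlet forms. Such a comparison also holds, up to a constant, for the uniform mean error. It remains informative when the variances are infinite.

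**Corollary 1.** Let $K'$ be reversible with respect to $\pi$, with Dirichlet form $\mathcal D'$. Suppose that $\mathcal D'(v)\le\lambda\mathcal D(v)$ for some $\lambda\ge1$ and all bounded $v$. Then for every weight $w$ and every $N\in\mathbb N$,
$$
N\,e_1(F_w,\vartheta_N,\pi,K)^2\le C\lambda\Big(\pi(w)^2+\max_{n\le N}n\,e_1(F_w,\vartheta_n,\pi,K')^2\Big).
$$

**Proof.** Let $(X_j')$ be the stationary $K'$-chain, and let $P'$ be its operator. We recall the forward–backward decomposition of [12, 15]. For bounded $v$ put $d:=(I-P')v$, $\xi_i:=v(X'_i)-P'v(X'_{i-1})$ and $\eta_i:=v(X'_{i-1})-P'v(X'_i)$. Then
$$
2\big(v(X'_j)-v(X'_0)\big)=\sum_{i=1}^j(\xi_i-\eta_i)+d(X'_j)-d(X'_0).
$$
The $\xi_i$ are martingale differences. By reversibility the $\eta_i$ are martingale differences in reversed time. Each of $\xi_i$, $\eta_i$, $d(X_i')$ has second moment at most $2\mathcal D'(v)$. Hence
$$
\mathbb E\max_{j\le n}\big(v(X'_j)-v(X'_0)\big)^2\le Cn\mathcal D'(v).
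$$

Now let $u$ and $a$ be defined from $K$ as in the proof of Proposition 1, and take $v:=\min((u-y)^+,y)$. By (7), $\mathcal D'(v)\le5\lambda y\,a(y)$. Chebyshev's inequality therefore gives (8) for the chain $(X_j')$, with $C\lambda$ in place of $5$. So (5) and (9) hold with $\gamma=C\lambda$ and with the unseen mass of $K'$. Step 3 of that proof bounds the left side of the assertion by $C\lambda$ times the sum $\Sigma_N(w)$ formed for $K'$. Theorem 2, applied to $K'$, completes the proof. $\square$

## 5. Applications to other methods and function classes

One may try to improve on the sample mean, for instance by reweighting, thinning or truncating the sample. To cover all such methods, let
$$
r_n(F):=\inf_\psi\ \sup_{f\in F}\ \mathbb E_\pi\big|\psi\big(X_0,\dots,X_{n-1},f(X_0),\dots,f(X_{n-1})\big)-\pi(f)\big| .
$$
The infimum is over all measurable rules $\psi$. They may be nonlinear and may depend on $\pi$, $K$ and $F$.

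**Corollary 2.** For every kernel $K$ with invariant probability $\pi$ and every $\kappa$-solid class $F$,
$$
r_N(F)\le e_1(F,\vartheta_N,\pi)\le C\kappa\Big(\frac1N\sum_{n=0}^{N-1}r_n(F)^2\Big)^{1/2}.
$$
In particular, if $0<\rho<1/2$ and some sequence of rules has uniform mean error $O(N^{-\rho})$ on $F$, then so has the sample mean.

**Proof.** Let $F_w\subset\kappa F$ and let $B$ be $n$-avoidable. The functions $\pm w1_B/\kappa$ belong to $F$. They produce the same data on the event $\{T_B\ge n\}$, which has probability at least $1/4$. So every rule has error at least $\pi(w1_B)/(4\kappa)$ for one of them. Thus $m_n(w)\le4\kappa\,r_n(F)$, and Theorem 1 gives the upper bound. The lower bound is trivial. $\square$

**Remark 4.** The last assertion fails for $\rho=1/2$, already on $B_\infty$. Let the chain on $\{0,1,\dots\}$ move from $k\ge1$ to $k-1$, and from $0$ into $[k,\infty)$ with probability $(k+1)^{-2}$. Then $\pi(k)=\pi(0)(k+1)^{-2}$, and $\mathbb P_\pi(T_{[k,\infty)}<n)\le1/k+n/k^2$. Taking $k=\lceil2\sqrt n\rceil$ shows $m_n(1)\ge c/\sqrt n$. By Theorem 1(ii) the uniform mean error of the sample mean is not $O(N^{-1/2})$.

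On the other hand, consider the rule which sums $\pi(k)f(k)$ over the visited states. Every return to $k$ passes through $0$, so Kac's formula gives $\mathbb E_0T_{\{k\}}\le1/\pi(k)$. The error of this rule is therefore at most
$$
\sum_k\pi(k)\,\mathbb P_\pi(T_{\{k\}}\ge N)\le\pi([N/2,\infty))+\sum_k\min\big(\pi(k),2/N\big)\le CN^{-1/2}.
$$

On all the spaces $L^p(\pi)$ the error is governed by the single sequence $m_n:=m_n(1)$, the supremum of the measures of $n$-avoidable sets.

**Corollary 3.** Let $1<p\le\infty$ and $1/s:=\max(0,1/2-1/p)$. For every kernel with invariant probability $\pi$ and every $N\in\mathbb N$,
$$
\sqrt N\,e_1(B_p,\vartheta_N,\pi)+\sqrt{\min(N,\tau)}\ \asymp\ 1+\Big\|\big(2^{k/2}\,m_{2^k}^{\,1-1/p}\big)_{1\le2^k\le N}\Big\|_{\ell^s}.
$$

**Proof.** By Remark 1 and Theorem 1, the left side is equivalent to the supremum of $\Sigma_N(w)^{1/2}$ over all weights with $\|w\|_{L^p(\pi)}\le2$. The $\ell^s$-norm of a sequence is its norm as a diagonal operator from $\ell^p$ to $\ell^2$.

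For the upper bound take the disjoint sets $A_k$ of Lemma 2, and put $x_k:=\|w1_{A_k}\|_{L^p(\pi)}$. Then $\|x\|_{\ell^p}\le2$, and Hölder's inequality gives $\pi(w1_{A_k})\le x_km_{2^k}^{1-1/p}$. Now use (4).

For the lower bound let $x_k\ge0$ with $\|x\|_{\ell^p}\le1$. Choose $2^k$-avoidable sets $A_k$ with $\pi(A_k)\ge m_{2^k}/2$, omitting those $k$ for which $m_{2^k}=0$. Then
$$
w:=1+\max_kx_k\,\pi(A_k)^{-1/p}1_{A_k}
$$
is a weight of norm at most $2$, and $m_{2^k}(w)\ge\frac12x_km_{2^k}^{1-1/p}$. Again (4) applies. $\square$

For $1<p\le2$, Hofstadler [9] proved the rate $N^{-1+1/p}$ on $B_p$ under condition (iv) below. This condition turns out to be necessary, even when all methods are admitted.

**Corollary 4.** Let $1<p\le2$. For every kernel with invariant probability $\pi$ the following are equivalent.

(i) $e_1(B_p,\vartheta_N,\pi)=O(N^{-1+1/p})$.

(ii) $r_N(B_p)=O(N^{-1+1/p})$.

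(iii) $m_n=O(1/n)$.

(iv) $I-P$ has a bounded inverse on $L^2_0:=\{f\in L^2(\pi):\ \pi(f)=0\}$.

**Proof.** Clearly (i) implies (ii). The argument of Corollary 2, with the functions $\pm\pi(B)^{-1/p}1_B$, gives $m_n^{1-1/p}\le4r_n(B_p)$. So (ii) implies (iii). By Corollary 3, (iii) implies (i).

Since (iii) does not involve $p$, we may now take $p=2$. If (iv) holds, then (2) gives (i). Conversely, assume (iii). The proof of Corollary 3 shows that $\Sigma_\infty(w)$ is bounded over the weights with $\|w\|_{L^2(\pi)}\le2$. By Theorem 1(ii), $e_2(B_2,\vartheta_N,\pi)\to0$. Conditioning on $X_0$, we see that $N^{-1}\sum_{j<N}P^j$ has norm less than $1$ on $L^2_0$ for large $N$. Then $I-N^{-1}\sum_{j<N}P^j$ is invertible on $L^2_0$. This operator is the product of $I-P$ and a polynomial in $P$, so $I-P$ is invertible as well. $\square$

## Conclusion

On solid classes of integrands, the uniform error of a stationary Markov chain is governed by the mass of the sets which the chain is likely to miss. The root mean square of this mass gives the order of the mean error, up to the term with $\tau$ in Theorem 1. Its square summability is the exact condition for the rate $N^{-1/2}$ under both error criteria. A general initial distribution adds one first passage condition. For a stationary start and rates $N^{-\rho}$ with $\rho<1/2$, no other use of the same sample improves the uniform rate, so an improvement on these classes has to come from the sampler.
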